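# Graphical lasso: Sparsity of a wrongly pooled precision matrix

Claude

*Autonomous unpublished manuscript*

## 1 Pooling

Suppose that $K$ categories fall into $r$ groups with precision matrices $\Theta^1,\dots,\Theta^r\in\mathbb R^{p\times p}$. A candidate cluster that draws a fraction $w_a$ of its members from group $a$ has pooled covariance and precision

$$\bar\Sigma=\sum_{a=1}^r w_a(\Theta^a)^{-1},\qquad H=\bar\Sigma^{-1}.\tag{1}$$

J. Hu (*Graphic Lasso: Clustering accuracy for precision matrix model*, 2021, Lemma 2) controls the clustering objective by treating $H$ as if it inherited the sparsity of the $\Theta^a$. The relevant quantity is $\sum_{ij}|H_{ij}|$, which is the sensitivity of $\log\det\bar\Sigma$ to entrywise noise. **How large can pooling make this sum?**

For general sparse models it can be almost as large as for a dense matrix. For attractive models there is an exact threshold in the condition number.

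**Notations**

1. $\|A\|_1=\sum_{ij}|A_{ij}|$. The operator, Frobenius and maximum norms are $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$. Note that $\|A\|_1\le p\|A\|_F\le p^{3/2}\|A\|$.
2. $A^+$, $A^-$, $|A|$, $\wedge$, $\vee$ and $\le$ are entrywise, and $\preceq$ is the semidefinite order.
3. Each $\Theta^a$ is symmetric with eigenvalues in $[1/\kappa,1]$, where $\kappa>1$. Other ranges follow by scaling. We call $\Theta^a$ *attractive* if its off-diagonal entries are nonpositive.
4. $r\ge2$, and the weights $w_a$ are positive and sum to one.
5. $\alpha=\frac{1+1/\kappa}2$, $\beta=\frac{1-1/\kappa}2$, and $\mu=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Thus $\cosh\mu=\alpha/\beta$ and $\mu\ge2/\sqrt\kappa$.
6. $t_a=w_a(\kappa-1)$, $u_a=t_a/(1+2t_a)$, and $\rho=\sum_au_a$. As $\kappa$ grows, $\rho$ increases from $0$ to $r/2$.
7. $\Lambda_p$ is the maximum of $\|H\|_1/p$ over attractive $\Theta^1,\dots,\Theta^r$, with no sparsity constraint. The lower and upper limits of $\log\Lambda_p/\log p$ are $\gamma_-$ and $\gamma_+$.
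8. Positive constants $c,C$ may depend on $r,w,\kappa$ and on $B$ below, but never on $p$.

**Theorem 1.1.** *Fix $r,w,\kappa$ and $B>1$. Over all $\Theta^1,\dots,\Theta^r$ with eigenvalues in $[1/\kappa,1]$ and at most $Bp$ nonzero entries each,*

$$\max\|H\|_1=p^{3/2}\exp\Big(-\sqrt{2\mu\log p}+O(\log\log p)\Big).$$

**Theorem 1.2.** *Fix $r,w,\kappa$. For attractive matrices with eigenvalues in $[1/\kappa,1]$, the following hold.*

*(a) If $\rho<1$, then $\Lambda_p\le1/(1-\rho)$ for every $p$, and $\Lambda_p\to1/(1-\rho)$.*

*(b) If $\rho=1$, then $\Lambda_p\asymp\log p/\log\log p$.*

*(c) If $\rho>1$, then $0<\gamma_-\le\gamma_+\le\frac12-\frac1{4\sqrt\kappa}$. Moreover, for fixed $r\ge3$ and $w$, as $\kappa$ varies,*

$$\gamma_\pm\asymp\frac{\rho-1}{\log\frac1{\rho-1}}\quad(\rho\downarrow1),\qquad\quad \frac12-\gamma_\pm\asymp\frac1{\sqrt\kappa}\quad(\kappa\to\infty).$$

By concavity, $\rho$ is largest at equal weights. Hence $\|H\|_1=O(p)$ for all attractive models and all weights exactly when

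$$\kappa<\kappa_r:=\frac{2r-2}{r-2},\qquad\text{and the best constant is}\qquad C_*=\frac{r+2\kappa-2}{2r-2-(r-2)\kappa}.$$

Two groups never reach the threshold ($\kappa_2=\infty$, $C_*=\kappa$), while three groups reach it at $\kappa=4$. We do not determine the exact exponent in (c), or whether $\gamma_-=\gamma_+$.

For the statistical consequence, let $S^k$ be the sample covariance of category $k$. Let a membership $\boldsymbol U$ have clusters $I_l$, and let $\bar S_l,\bar\Sigma_l$ be the averages of $S^k,\mathbb ES^k$ over $I_l$. Put

$$F_\lambda(\boldsymbol U)=\sum_l|I_l|\inf_{\Theta\succ0}\big\{\langle\bar S_l,\Theta\rangle-\log\det\Theta+\lambda\|\Theta\|_1-p\big\},\qquad G(\boldsymbol U)=\sum_l|I_l|\log\det\bar\Sigma_l .$$

**Corollary 1.3.** *Let the $\Theta^a$ be attractive with eigenvalues in $[1/\kappa,1]$, and let $\kappa<\kappa_r$. If $\lambda\ge\max_k\|S^k-\mathbb ES^k\|_{\max}$, then simultaneously for all $\boldsymbol U$,*

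$$0\le F_\lambda(\boldsymbol U)-G(\boldsymbol U)\le2C_*\lambda Kp.$$

*For $\kappa\ge\kappa_r$, no constant independent of $p$ can replace $C_*$.*

Theorem 1.1 shows that Hu's Lemma 2 is false. Perturbing every $S^k$ in a cluster $I_l$ from its mean by $\varepsilon\operatorname{sign}(H)$ changes $F_0$ by $|I_l|(\varepsilon\|H\|_1+O(\varepsilon^2))$. Taking $|I_l|\ge K/2$, that lemma would force $\|H\|_1=O(p)$, which fails by a factor $p^{1/2-o(1)}$ for every $\kappa>1$. This refutes the lemma, not the possibility of accurate clustering.

**Earlier work.** The matrix $H$ is a weighted parallel sum in the sense of Anderson and Duffin (1969), and its Schur complement form is classical. The rate $\mu$ comes from the decay bound of Demko, Moss and Smith (1984), extended to general graphs by Benzi and Razouk (2007). Applied directly, such bounds need control of the degrees, which Theorem 1.1 does not assume. For attractive models, the walk-sum expansion (Malioutov, Johnson and Willsky, 2006) applied to $\bar\Sigma$ gives $\Lambda_p\le1/(2-\kappa)$ for $\kappa<2$. This is the limit of our bound as $r\to\infty$.

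The closest results we know concern localization of electrical flows. The entrywise absolute value of a transfer-current matrix on $n$ vertices has norm $O(\log^2n)$ by Schild, Rao and Srivastava (2018), and $O(\log n)$ by Gurel-Gurevich, Nachmias and Sachdeva (2026; see arXiv:2612.36280, Lemma 3). The parallel sum of two Laplacians is determined by a block of that matrix, so these results concern the corner $r=2$, $\kappa=\infty$. The contrast between two and three summands has a precedent in the hardness results of Kyng and Zhang (2017). We use none of these theorems.

Three ideas below are borrowed. The matrices $V_a$ are the $T$-matrices of multiple scattering theory. The gain $\varepsilon\log(1/\varepsilon)$ in Lemma 3 was suggested by Franchetti's (1990) formula for the norm of $I-\mathbb E$ on $L_q$. The removal of signs in Lemma 5 is Gremban's (1996) double cover.

*Proof of Theorem 1.1.* Write $L=\log p$.

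1. **Upper bound.** Take an orthogonal $r\times r$ matrix $O$ with first column $(\sqrt{w_a})_a$. Set
   $$\Gamma=(O\otimes I)^T\operatorname{diag}(\Theta^1,\dots,\Theta^r)(O\otimes I),$$
   and split its coordinates into the first $p$ and the rest. Since $(\Gamma^{-1})_{00}=\bar\Sigma$,
   $$H=\Gamma_{00}-\Gamma_{10}^T\Gamma_{11}^{-1}\Gamma_{10}.\tag{2}$$
   Here $\|\Gamma_{00}\|_1\le Bp$, $\|\Gamma_{10}\|\le1$, and $\Gamma_{11}=\alpha I-\beta X$ with $\|X\|\le1$. Every $p\times p$ block of $X$ and $\Gamma_{10}$ is supported in the union of the supports of the $\Theta^a$. Expand $\Gamma_{11}^{-1}$ by Lemma 1 and bound each term by Lemma 2:
   $$\|H\|_1\le Bp+Cp^{3/2}\sum_{m\ge0}\sqrt{m+1}\,\exp\Big(-\mu m-\frac{L}{2(m+3)}\Big).$$
   We have $\mu(m+3)+\frac L{2(m+3)}\ge\sqrt{2\mu L}$. So the terms with $m\le L$ sum to at most $CL^{3/2}e^{-\sqrt{2\mu L}}$. The remaining terms sum to $O(\sqrt Le^{-\mu L})$.

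2. **Construction.** Let $p$ be large. Put $h=\lceil\sqrt{2\mu L}/\log2\rceil$ and $d=2^h$. Let $n=2^m$ be the largest power of two with $nd\le p/L^2$, and let $k=\lceil m/h\rceil\le\sqrt{L/(2\mu)}+1$.

   The orthogonal Walsh–Hadamard matrix $W$ of order $n$ has entries $\pm n^{-1/2}$. Splitting the $m$ bits into $k$ groups of size at most $h$ gives $W=W_k\cdots W_1$, where each $W_j$ is orthogonal with at most $d$ nonzero entries per row.

   Take layers $0,\dots,k$, each a copy of $\mathbb R^n$. With $J$ as in Lemma 1, define
   $$\mathcal W=\operatorname{diag}(I,W_1,W_2W_1,\dots,W),\qquad X=\mathcal W(J\otimes I)\mathcal W^T.\tag{3}$$
   The nonzero blocks of $X$ are $X_{j,j-1}=W_j/2$ and their transposes. Let $A$ equal $\alpha I-\beta X$ on the layers and $\alpha I$ on the other coordinates of $\mathbb R^p$. Its eigenvalues lie in $[1/\kappa+\eta,1-\eta]$, where $\eta=\beta(1-\cos\frac\pi{k+2})\ge c/L$.

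   Among the other coordinates, assign $d$ separate leaves to each coordinate of layers $0$ and $k$. Let $\Delta$ be the symmetric matrix with entry $\eta/\sqrt d$ between each leaf and its coordinate, and zeros elsewhere. Then $\|\Delta\|=\eta$. Define
   $$\Theta^1=A+w_1\Delta,\qquad\Theta^2=\dots=\Theta^r=A-(1-w_1)\Delta .$$
   These matrices have eigenvalues in $[1/\kappa,1]$ and at most $p+(2k+4)nd=p+o(p)$ nonzero entries.

3. **Lower bound.** Formula (2) for two matrices gives
   $$H=A+(2w_1-1)\Delta-w_1(1-w_1)\Delta A^{-1}\Delta .$$
   By (3) and Lemma 1, the $(k,0)$ block of $A^{-1}$ is $gW$ with $g\ge ce^{-\mu k}$. So each of the $(nd)^2$ entries of $H$ between the two sets of leaves has modulus $w_1(1-w_1)\eta^2g/(d\sqrt n)$. Therefore
   $$\|H\|_1\ge c\,\eta^2(nd)^{3/2}d^{-1/2}e^{-\mu k}\ge c\,L^{-5}p^{3/2}e^{-\sqrt{2\mu L}},$$
   since $d^{-1/2}$ and $e^{-\mu k}$ are each at least $ce^{-\sqrt{\mu L/2}}$. ∎

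*Proof of Theorem 1.2.* For $q\in[1,2]$ put $\varepsilon=1-1/q$ and

$$\|A\|_{(q)}=\Big(\sum_i\|A_{i\cdot}\|_q^2\Big)^{1/2}.$$

This norm is monotone in $|A|$, and $\|I\|_{(q)}=\sqrt p$. We use three facts:

$$\|A\|_1\le p^{1/2+\varepsilon}\|A\|_{(q)},\tag{4}$$

$$\|PA\|_{(q)}\le\|P\|\,\|A\|_{(q)}\quad\text{if }P\ge0,\tag{5}$$

$$\|A+A'\|_{(q)}^2\ge\|A\|_{(q)}^2+\|A'\|_{(q)}^2\quad\text{if }A,A'\ge0.\tag{6}$$

They follow from Hölder's inequality, from the triangle inequality in each row, and from superadditivity of $x^q$ and $x^{2/q}$, respectively.

1. **Upper bound below the threshold.** The matrix $N_a=I-\Theta^a$ satisfies $N_a\ge0$ and $0\preceq N_a\preceq(1-1/\kappa)I$. Define
   $$E_a=w_a\big((\Theta^a)^{-1}-I\big),\qquad V_a=E_a(I+E_a)^{-1}=w_aN_a\big(I-(1-w_a)N_a\big)^{-1}.$$
   Neumann series show that $E_a,V_a\ge0$. Also $0\preceq V_a\preceq\theta_aI$, where $\theta_a=t_a/(1+t_a)$. Note that $u_a=\theta_a/(1+\theta_a)$.

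   Put $X_a=E_aH$ and $Y_a=H+X_a$. Since $\bar\Sigma=I+\sum_aE_a$,
   $$H=I-\sum_aX_a,\qquad Y_a=I-\sum_{b\ne a}X_b,\qquad X_a=V_aY_a .$$
   Let $x_a=\|X_a\|_{(q)}$ and $M=\sqrt p+\sum_ax_a$. By (4), $\|H\|_1/p\le p^\varepsilon M/\sqrt p$.

   By the triangle inequality and (5), the two defects
   $$D_a=M-x_a-\|Y_a\|_{(q)},\qquad D_a'=\theta_a\|Y_a\|_{(q)}-x_a$$
   are nonnegative. Solving for $x_a$ and summing over $a$ gives
   $$x_a=u_aM-\frac{\theta_aD_a+D'_a}{1+\theta_a},\qquad\sum_a\frac{\theta_aD_a+D_a'}{1+\theta_a}=\sqrt p+(\rho-1)M.\tag{7}$$
   If $\rho<1$, this gives $M\le\sqrt p/(1-\rho)$. Taking $q=1$ proves the upper bound in (a).

2. **Upper bound at and near the threshold.** Let $\rho\ge1$, so that $r\ge3$, and put $\xi=\sqrt p/M+\rho-1$. We claim that for all sufficiently small $\varepsilon>0$,
   $$\xi\ge c_0\,\varepsilon\log(1/\varepsilon).\tag{8}$$
   For fixed $w$, the constants in this step are uniform for $\kappa$ in compact subsets of $(1,\infty)$. We may assume $\xi\le u_1/2$. Then (7) gives
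   $$D_a,D'_a\le C\xi M,\qquad\|Y_1\|_{(q)}\ge x_1\ge u_1M/2.$$

   For $b\ne1$, choose $a\notin\{1,b\}$. Both $X_1$ and $X_b$ occur in the formula for $Y_a$, so $\|X_1+X_b\|_{(q)}\ge x_1+x_b-D_a$. Put
   $$O_b=(X_1^+\wedge X_b^-)+(X_1^-\wedge X_b^+).$$
   Then $|X_1|+|X_b|=|X_1+X_b|+2O_b$, and (6) gives $4\|O_b\|_{(q)}^2\le2MD_a\le C\xi M^2$.

   Since $Y_1^\pm\le I+\sum_{b\ne1}X_b^\mp$, we obtain
   $$\|X_1^\pm\wedge Y_1^\pm\|_{(q)}\le\sqrt p+\sum_{b\ne1}\|O_b\|_{(q)}\le C\sqrt\xi\,M .$$
   Together with $D_1'\le C\xi M$, this verifies the hypotheses of Lemma 3 for $P=V_1/\theta_1$, $Y=Y_1/\|Y_1\|_{(q)}$ and $\zeta=C\xi$. This proves (8).

   Consequently, for small $\varepsilon$ with $c_0\varepsilon\log(1/\varepsilon)\ge2(\rho-1)$,
   $$\Lambda_p\le\frac{2p^\varepsilon}{c_0\,\varepsilon\log(1/\varepsilon)} .$$
   For $\rho=1$, take $\varepsilon=1/\log p$ to obtain the upper bound in (b). For small $\rho-1>0$, take $\varepsilon=C(\rho-1)/\log\frac1{\rho-1}$ to obtain the first upper estimate on $\gamma_+$ in (c).

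3. **Upper bound for every $\kappa$.** The matrix $E=(\bar\Sigma-I)/(\kappa-1)$ satisfies $E\ge0$ and $0\preceq E\preceq I$. Thus $\|E^j\|_1=\mathbf 1^TE^j\mathbf 1\le p$ for all $j$.

   Let $T_m$ be the Chebyshev polynomial. The coefficients of $T_m(1-2x)$ alternate in sign, so their moduli sum to $T_m(3)\le6^m$. With $\vartheta=1/(2\sqrt\kappa)$,
   $$\|T_m(I-2E)\|_1\le p\min(6^m,\sqrt p)\le6^{\vartheta m}p^{1+(1-\vartheta)/2}.$$
   Now $\bar\Sigma=\kappa(\alpha I-\beta(I-2E))$ and $\vartheta\log6<\mu$. Summing the expansion in Lemma 1 gives $\Lambda_p\le Cp^{(1-\vartheta)/2}$. Hence $\gamma_+\le\frac12-\frac1{4\sqrt\kappa}$.

4. **Lower bounds.** For (a), apply Lemma 4(i) with $k=d$ fixed. Let $p\to\infty$ and then $d\to\infty$. For (b), apply it with $k=d=\lfloor\log p/(3\log\log p)\rfloor$.

   For (c), apply Lemma 4(ii) with $k=\lfloor\log p/(3\log(rd))\rfloor$. This gives
   $$\gamma_-\ge\frac{\log\rho}{6\log(rd)},\qquad d=\Big\lceil\frac{C_1}{\rho-1}\Big\rceil .$$
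   The bound is positive and has the stated order as $\rho\downarrow1$. Lemma 5 gives the lower bound as $\kappa\to\infty$. ∎

*Proof of Corollary 1.3.* For every $\Theta$ we have $\langle\bar S_l,\Theta\rangle+\lambda\|\Theta\|_1\ge\langle\bar\Sigma_l,\Theta\rangle$, so $F_\lambda\ge G$. Substituting $\Theta=H_l:=\bar\Sigma_l^{-1}$ gives $F_\lambda-G\le2\lambda\sum_l|I_l|\|H_l\|_1$. Step 1 above remains valid when some weights vanish, so $\|H_l\|_1\le C_*p$.

For the converse, take $S^k=\mathbb ES^k$. The minimizers $\Theta_{l,\lambda}$ tend to $H_l$ as $\lambda\downarrow0$, and $F_\lambda-G\ge\lambda\sum_l|I_l|\|\Theta_{l,\lambda}\|_1$. Choose a cluster with equal weights and at least $K/2$ members, and apply Theorem 1.2(b) or (c). ∎

## Auxiliary lemmas

**Lemma 1.** *Let $a>b>0$ and let $\nu>0$ satisfy $\cosh\nu=a/b$. Then, for $x\in[-1,1]$,*

$$\frac1{a-bx}=\frac1{\sqrt{a^2-b^2}}\Big(1+2\sum_{m\ge1}e^{-\nu m}T_m(x)\Big).$$

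*Let $J$ be half the adjacency matrix of the path on $\{0,\dots,k\}$. Then $\|J\|=\cos\frac\pi{k+2}$ and*

$$\big[(aI-bJ)^{-1}\big]_{k0}=\frac{2\sinh\nu}{b\sinh((k+2)\nu)}\ge\frac{4\sinh\nu}{b}\,e^{-(k+2)\nu}.$$

*Proof.* The first formula is the Fourier series of the Poisson kernel, with $x=\cos\phi$. The eigenvalues of $J$ are $\cos\frac{j\pi}{k+2}$ for $1\le j\le k+1$. The three-term recurrence gives $\det(aI-bJ)=(b/2)^{k+1}\sinh((k+2)\nu)/\sinh\nu$, and the corner cofactor is $(b/2)^k$. ∎

**Lemma 2.** *Let $\mathcal E\subset[p]^2$ be symmetric, contain the diagonal, and have at most $rBp$ elements. Let $X=X^T$ and $Y$ have sizes $(r-1)p\times(r-1)p$ and $(r-1)p\times p$. Suppose that both have operator norm at most one and that all their $p\times p$ blocks are supported in $\mathcal E$. Then, with $C$ independent of $m\ge0$,*

$$\|Y^TT_m(X)Y\|_1\le C\sqrt{m+1}\;p^{3/2}\,p^{-1/(2m+6)}.$$

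*Proof.* Put $D=p^{1/(m+3)}$. Let $Z$ be the set of $i$ for which row $i$ of $\mathcal E$ has more than $D$ elements, so $|Z|\le rBp/D$. In every block, replace the rows and columns indexed by $Z$ with zeros. The resulting $X',Y'$ have norm at most one, and differ from $X,Y$ by matrices of rank at most $2r|Z|$.

The matrix $R'=Y'^TT_m(X')Y'$ has norm at most one and at most $D^{m+2}=p/D$ nonzero entries per row. Hence $\|R'\|_1\le p\sqrt{p/D}$.

By telescoping, the range of $T_m(X)-T_m(X')$ lies in $\sum_{j<m}X^j\operatorname{range}(X-X')$. So $Y^TT_m(X)Y-R'$ has rank at most $2r(m+2)|Z|$ and norm at most two. Its $\ell_1$ norm is therefore at most $2p\sqrt{2r(m+2)|Z|}$. Adding the two bounds proves the lemma. ∎

The next lemma says that a nonnegative semidefinite contraction cannot reverse signs without losing norm.

**Lemma 3.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon=1-1/q\le\varepsilon_0$. Let $P\ge0$ be symmetric with $0\preceq P\preceq I$, and let $\|Y\|_{(q)}=1$. If $\zeta>0$ satisfies*

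$$\|PY\|_{(q)}\ge1-\zeta,\qquad\|(PY)^\pm\wedge Y^\pm\|_{(q)}\le\sqrt\zeta\quad\text{for both signs},$$

*then $\zeta\ge c\,\varepsilon\log(1/\varepsilon)$.*

*Proof.* We may assume $\varepsilon\le1/2$ and $\zeta\le1/2$.

1. **The overlap is small.** Put $O=P(Y^+)\wedge P(Y^-)$. Then $P|Y|=|PY|+2O$. By (5) and (6), $4\|O\|_{(q)}^2\le1-(1-\zeta)^2\le2\zeta$. Since $P(Y^\pm)=(PY)^\pm+O$, the matrices $Z_\pm=P(Y^\pm)\wedge Y^\pm$ satisfy
   $$\|Z_\pm\|_{(q)}\le\min(1,2\sqrt\zeta).$$

2. **Passing to the Frobenius norm.** Let $h_i$ and $g_i$ be the $\ell_q$ norms of the $i$th rows of $Y$ and $P|Y|$. Then $\|h\|_2=1$ and $1-\zeta\le\|g\|_2\le1$. Put
   $$a_{ij}=(|Y_{ij}|/h_i)^q,\qquad b_{ij}=((P|Y|)_{ij}/g_i)^q,$$
   with zero rows left as zero. Each nonzero row of $a$ or $b$ sums to one. By Hölder's inequality,
   $$\|g\|_2^2=\sum_{i,k,j}g_iP_{ik}h_k\,a_{kj}^{1-\varepsilon}b_{ij}^{\varepsilon}\le(g^TPh)^{1-2\varepsilon}\Big(\sum_{i,k,j}g_iP_{ik}h_k\sqrt{a_{kj}b_{ij}}\Big)^{2\varepsilon}.$$
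   We have $g^TPh\le1$. By Cauchy–Schwarz, the last sum is at most $\|PA\|_F$, where $A_{kj}=h_k\sqrt{a_{kj}}$. Hence
   $$\|PA\|_F^2\ge(1-\zeta)^{2/\varepsilon}\ge e^{-4\zeta/\varepsilon}.\tag{9}$$

3. **Semidefiniteness forces overlap.** Write $A=A_++A_-$, where $(A_\pm)_{kj}=h_k^{1-q/2}(Y^\pm_{kj})^{q/2}$. Since $P^2\preceq P$,
   $$\|PA\|_F^2\le2\langle A_+,PA_+\rangle+2\langle A_-,PA_-\rangle .$$
   Hölder's inequality gives $(PA_\pm)_{ij}\le(Ph)_i^{1-q/2}\,(P(Y^\pm))_{ij}^{q/2}$.

   Put $f=h+Ph$, so $\|f\|_2\le2$. The $i$th row of $Y^\pm\vee P(Y^\pm)$ has $\ell_q$ norm at most $f_i$. Use $xy=(x\wedge y)(x\vee y)$, then Cauchy–Schwarz in $j$, and then Hölder in $i$:
   $$\langle A_\pm,PA_\pm\rangle\le\sum_if_i^{2-q/2}\|(Z_\pm)_{i\cdot}\|_q^{q/2}\le\|f\|_2^{2-q/2}\|Z_\pm\|_{(q)}^{q/2}\le8\zeta^{1/4}.$$

Combining this with (9) gives $e^{-4\zeta/\varepsilon}\le32\zeta^{1/4}$. If $\zeta\ge\sqrt\varepsilon$, the conclusion is immediate. Otherwise $4\zeta/\varepsilon\ge\frac18\log(1/\varepsilon)-\log32$, which proves it for small $\varepsilon$. ∎

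**Lemma 4.** *Let $d\ge2$ and $k\ge1$ be integers, possibly depending on $p$, with $(rd)^{2k+4}=o(p)$.*

*(i) If $\rho\le1$, then $\Lambda_p\ge(1-o(1))\big/(1-\rho+1/k+C/d)$.*

*(ii) If $\rho>1$ and $d=\lceil C_1/(\rho-1)\rceil$ with $C_1$ sufficiently large, then $\Lambda_p\ge c\rho^{k/2}$ for large $p$.*

*For fixed $w$, the constants are uniform for $\kappa$ in compact subsets of $(1,\infty)$.*

*Proof.* Take $r$ independent uniform partitions of $N=d\lfloor p/d\rfloor$ coordinates into blocks of size $d$. Let $P_a$ average over the blocks of partition $a$ and vanish on the other coordinates. The matrices $\Theta^a=I-(1-1/\kappa)P_a$ are attractive with eigenvalues in $[1/\kappa,1]$, and $\bar\Sigma=I+\sum_at_aP_a$.

Explore from a coordinate $o$ as follows. First reveal its $r$ blocks. For each newly found coordinate, reveal its other $r-1$ blocks, whose other members are its children. Call $o$ *good* if no coordinate is found twice in $k+2$ generations.

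The exploration makes at most $V=(rd)^{k+2}$ draws. Up to the first repetition, each draw is uniform on at least $N-V$ coordinates. So $o$ fails to be good with probability at most $V^2/(N-V)=o(1)$. Fix partitions for which $(1-o(1))p$ coordinates are good, and let $o$ be one of them.

For an explored $x$, write $|x|$ for its depth and $x^-$ for its parent. If $x$ was found through partition $a$, put $v_x=1/(1+2t_a)$ and $u_x=u_a$. Put $v_o=1$ and $u_o=0$.

Let $f$ be supported on $|x|\le k$, with $f(o)=1$ and a common value $f(x^+)$ on all children of each $x$. Set $\varphi(x)=(-1)^{|x|}v_xf(x)$. For $x$ found through partition $a$, with $x_b$ a child through partition $b\ne a$,

$$P_a\varphi(x)=\big(1-\tfrac1d\big)\varphi(x)+\tfrac1d\varphi(x^-),\qquad P_b\varphi(x)=\tfrac1d\varphi(x)+\big(1-\tfrac1d\big)\varphi(x_b).$$

At $o$ the second formula holds for every $b$. Since $t_av_x=u_x$ and $(1+t_a)v_x=1-u_x$, for $|x|\le k+1$ we get

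$$(-1)^{|x|}(\bar\Sigma\varphi)(x)=(1-u_x+e_x)f(x)-\big(1-\tfrac1d\big)(\rho-u_x)f(x^+)-e_x'f(x^-).\tag{10}$$

Here $e_x,e_x'$ do not depend on $f$, are at most $(\kappa-1)/d$ in modulus, and $e'_o=0$. At all other coordinates $\bar\Sigma\varphi$ vanishes. Finally, $1=\varphi(o)=(H\bar\Sigma\varphi)(o)$, so

$$\sum_j|H_{oj}|\ge1/\|\bar\Sigma\varphi\|_\infty.\tag{11}$$

For (i), take $f(x)=\max(1-|x|/k,0)$. Up to an error $C/d$, the right side of (10) equals $(1-\rho)f(x^+)+(1-u_x)(f(x)-f(x^+))$. Thus $\|\bar\Sigma\varphi\|_\infty\le1-\rho+1/k+C/d$.

For (ii), choose $f(x^+)$ successively so that (10) vanishes for $|x|<k$. The ratios $z_x=f(x^+)/f(x)$ satisfy

$$z_x=\frac{1-u_x+e_x-e'_x/z_{x^-}}{(1-1/d)(\rho-u_x)},$$

with the $e'_x$ term absent at $o$. Since $0\le u_x<1/2$ and $\rho>1$, we have $\frac1{2\rho}\le\frac{1-u_x}{\rho-u_x}\le\frac1\rho$. If $x=o$ or $z_{x^-}\ge1/(4\rho)$, then $z_x$ is within $C/d$ of this ratio. Our choice of $d$ therefore gives $1/(4\rho)\le z_x\le\rho^{-1/2}$ by induction. Only depths $k$ and $k+1$ contribute to $\bar\Sigma\varphi$, so $\|\bar\Sigma\varphi\|_\infty\le C\rho^{-k/2}$.

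In both cases, sum (11) over the good coordinates. ∎

**Lemma 5.** *Let $r\ge3$ and $t=(\kappa-1)\min(w_1,w_2,w_3)$. Then $\gamma_-\ge\frac12-\frac{\sqrt{2/t}}{\log2}$. This bound is attained by attractive models whose graphs have connected components of at most three vertices.*

*Proof.* Let $n=2^k$, and use coordinates $(j,v)$ with $0\le j\le k$ and $v\in\{0,1\}^k$. Let $W_j$ apply the orthogonal $2\times2$ Hadamard matrix to bit $j$. For $j\ge1$, define the unit vectors

$$y_{j,v}=2^{-1/2}\Big(e_{j,v}-\sum_{v'}(W_j)_{vv'}\,e_{j-1,v'}\Big).$$

Each has three nonzero entries. With $\mathcal W$ as in (3) and $\mathcal L$ the Laplacian of the path on $\{0,\dots,k\}$,

$$\sum_{j,v}y_{j,v}y_{j,v}^T=\tfrac12\,\mathcal W(\mathcal L\otimes I)\mathcal W^T .$$

Give $y_{j,v}$ the colour $\sum_{i\le j}(1+v_i)\bmod3$. The supports of two distinct vectors meet in only two cases:

- They are $y_{j,v}$ and $y_{j,v'}$, where $v,v'$ differ exactly in bit $j$. Their colours differ by $\pm1$.
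- They are $y_{j,v}$ and $y_{j-1,v'}$, where $v,v'$ agree outside bit $j$. Their colours differ by $1+v_j$.

So vectors of one colour have disjoint supports.

Now double every coordinate, and replace each $y$ by the two nonnegative unit vectors $(y^+,y^-)$ and $(y^-,y^+)$. Within each colour the supports remain disjoint and of size three. Let $Q_1,Q_2,Q_3$ be the orthogonal projections onto the spans of the three colour classes.

Put $\Theta^a=I-\frac t{t+w_a}Q_a$ for $a\le3$, and $\Theta^a=I$ otherwise. These matrices are attractive with eigenvalues in $[1/\kappa,1]$, and $\bar\Sigma=I+t(Q_1+Q_2+Q_3)$.

On vectors of the form $(x,-x)$, the matrix $Q_1+Q_2+Q_3$ acts as $\sum y_{j,v}y_{j,v}^T$. Writing $H$ in $2\times2$ block form, we get

$$H_{11}-H_{12}=\mathcal W\big((I+\tfrac t2\mathcal L)^{-1}\otimes I\big)\mathcal W^T .$$

The $(k,0)$ block of this matrix is $gW$, where $g=[(I+\frac t2\mathcal L)^{-1}]_{k0}$.

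We have $I+\frac t2\mathcal L\le(1+t)I-tJ$, and both sides have nonnegative inverses. The identity $A_1^{-1}-A_2^{-1}=A_1^{-1}(A_2-A_1)A_2^{-1}$ and Lemma 1 give $g\ge ce^{-\nu k}$, where $\cosh\nu=1+1/t$. In particular $\nu\le\sqrt{2/t}$. Thus

$$\|H\|_1\ge gn^{3/2}\ge c\,n^{3/2-\nu/\log2}.$$

Take the largest $k$ with $2(k+1)2^k\le p$, and pad with an identity block. Then $n\ge cp/\log p$, and the bound on $\gamma_-$ follows. ∎
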